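\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\begin{center}
\textbf{\LARGE The Length of Nested Inequalities\\[4pt] Among Divergence Measures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Taneja arranged 34 of the 55 differences of eleven divergence measures in one sequence of inequalities, each sharp as $P\to Q$. We determine how long such a sequence can be for $N$ members of his family of type $s$, $-1\le s\le2$, which runs from triangular discrimination to the symmetric $\chi^2$-divergence. For equally spaced orders the maximal length is $(\kappa+o(1))N^{3/2}$, where $\kappa$ is an explicit integral. Thus only a vanishing fraction of the differences can be nested, and a fixed fraction requires constants that lose a factor exponential in $N$. For the best choice of at most $N$ orders with gaps at least $\delta\le3/(N-1)$, the length is of order $\min\{N^2,N\sqrt{\delta^{-1}\ln(20/(N\delta))}\}$. For independent uniform orders its mean is of order $N^{4/3}$. For the worst choice it is exactly $2N-3$. Upper bounds are also given for other analytic families.
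\end{abstract}

\section{Introduction}

For $n\ge2$, let
\[
\Gamma_n=\Big\{P=(p_1,\dots,p_n)\ \Big|\ p_i>0,\ \sum_{i=1}^np_i=1\Big\}.
\]
An inequality between measures is always meant for all $n\ge2$ and all $P,Q\in\Gamma_n$. We start from the following measures.

\medskip\noindent\textbf{$\bullet$ Measures with logarithms}
\begin{align*}
I(P\|Q)&=\frac12\sum_i\Big[p_i\ln\frac{2p_i}{p_i+q_i}+q_i\ln\frac{2q_i}{p_i+q_i}\Big],\\
J(P\|Q)&=\sum_i(p_i-q_i)\ln\frac{p_i}{q_i},\qquad
T(P\|Q)=\sum_i\frac{p_i+q_i}2\ln\frac{p_i+q_i}{2\sqrt{p_iq_i}}.
\end{align*}
\noindent\textbf{$\bullet$ Algebraic measures}
\begin{align*}
\Delta(P\|Q)&=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},&
\Psi(P\|Q)&=\sum_i\frac{(p_i-q_i)^2(p_i+q_i)}{p_iq_i},\\
h(P\|Q)&=1-\sum_i\sqrt{p_iq_i},&
M_3(P\|Q)&=1-\sum_i\frac{\sqrt{p_i}+\sqrt{q_i}}2\sqrt{\frac{p_i+q_i}2}.
\end{align*}
With four further measures $M_1,M_2,K_0,F$, whose formulas we shall not need, they form the chain of Taneja \cite{nested}:
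\begin{equation}\label{chain}
\tfrac14\Delta\le I\le4M_1\le\tfrac43M_2\le h\le4M_3\le\tfrac18J\le T\le\tfrac18K_0\le\tfrac1{16}\Psi\le\tfrac1{16}F.
\end{equation}
Its differences, such as $D_{I\Delta}=I-\frac14\Delta$, satisfy nested inequalities
\begin{equation}\label{nest}
D_{I\Delta}\le\tfrac89D_{M_1\Delta}\le\dots\le\tfrac8{15}D_{M_3\Delta}\le\dots\le\tfrac13D_{\Psi T}\le\dots\le\tfrac13D_{F\Psi},
\end{equation}
in which the ratio of any two terms tends to $1$ as $P\to Q$. With six measures, 12 of the 15 differences were placed in one such sequence \cite{six}. A seventh measure was added in \cite{seven}. With eleven measures, the sequence in \cite{nested} has 34 of the 55 differences.

These figures suggest that a fixed proportion of the differences can be nested however finely the chain is refined. We study this question as the number of measures grows. The earlier results known to us concern fixed lists of measures, and give no bound on the possible length.

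\subsection{Measures of Type $s$}

A natural refinement is provided by Taneja's family \cite{types,seven}
\[
\xi_s(P\|Q)=\frac1{s(s-1)}\Big[\sum_i\frac{p_i^{1-s}+q_i^{1-s}}2\Big(\frac{p_i+q_i}2\Big)^s-1\Big],
\]
defined by continuity at $s=0,1$. Put $W_t=\xi_{t-1}$ for $0\le t\le3$, and call $t$ the \textit{order}. Then
\[
W_0=\tfrac14\Delta,\quad W_1=I,\quad W_{3/2}=4M_3,\quad W_2=T,\quad W_3=\tfrac1{16}\Psi .
\]
We have $W_t=\sum_i\frac{p_i+q_i}2\,\phi\big(t,\frac{|p_i-q_i|}{p_i+q_i}\big)$, where
\begin{equation}\label{phi}
\phi(t,w)=\frac{(1+w)^{2-t}+(1-w)^{2-t}-2}{2(1-t)(2-t)}=\sum_{k\ge0}\frac{\pi_k(t)}{(2k+2)!}\,w^{2k+2},
\end{equation}
$\pi_0=1$ and $\pi_k(t)=t(t+1)\cdots(t+2k-1)$. For $t=1$ this is the expansion of Tops\o e \cite{topsoe}. It shows that $W_t$ increases with $t$. The pair $P_w=(\frac{1+w}2,\frac{1-w}2)$, $Q_w=(\frac{1-w}2,\frac{1+w}2)$ gives $W_t=\phi(t,w)$. Hence a linear inequality among the $W_t$ holds if and only if it holds for the functions $\phi(t,\cdot)$ on $(0,1)$.

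For $0\le t<2$ the supremum of $W_t$ is
\[
\beta(t)=\frac{2^{1-t}-1}{(1-t)(2-t)}=\sum_{k\ge0}\frac{\pi_k(t)}{(2k+2)!}.
\]
The $\pi_k$ have nonnegative coefficients, so this series may be differentiated term by term.

\subsection{Pyramid}

A set $A\subset[0,3]$ of $N$ orders gives a pyramid of $\binom N2$ differences, one for each pair $z=(a,b)$ with $a<b$ in $A$. We normalize them by
\begin{equation}\label{E}
E_z=\frac{W_b-W_a}{\tau(b)-\tau(a)},\qquad\tau(t)=\frac{t(t+1)}2.
\end{equation}
These are the constants of (\ref{nest}). For example, $E_{(0,1)}=D_{I\Delta}$, $E_{(0,3/2)}=\frac8{15}D_{M_3\Delta}$ and $E_{(2,3)}=\frac13D_{\Psi T}$. By (\ref{phi}),
\[
e_z(w):=E_z(P_w\|Q_w)=\tfrac1{12}w^4+O(w^6).
\]

A \textit{nested sequence} of length $L$ is a valid sequence of inequalities
\[
\lambda_1E_{z_1}\le\lambda_2E_{z_2}\le\dots\le\lambda_LE_{z_L}
\]
with distinct pairs $z_i$ and positive constants $\lambda_i$. Letting $w\to0$ gives $\lambda_1\le\dots\le\lambda_L$. The \textit{loss} is $\lambda_L/\lambda_1$, the limiting ratio of the last term to the first. The sequence is \textit{sharp} if its loss is $1$, as in (\ref{nest}). Let $L_\theta(A)$ be the greatest length of a nested sequence with orders in $A$ and loss at most $e^\theta$, and put $L(A)=L_0(A)$.

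Section 2 gives the asymptotic value of $L$, and the order of magnitude of $L_\theta$, for equally spaced orders. Section 3 treats the worst choice of orders, the best choice with a prescribed minimal gap, and a random choice. Section 4 gives upper bounds for other families. We do not seek the exact maximum for the particular list (\ref{chain}).

\subsection{Three Lemmas}

We write $z\preceq z'$ when $E_z\le E_{z'}$. For $z=(a,b)$ put $S=a+b$ and $\ell=b-a$; primes refer to $z'$. The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. Square brackets denote divided differences, with derivatives at repeated nodes. Put
\[
R_g(a,b)=\frac{g[a,b]}{\tau[a,b]},\qquad U=R_{\pi_2},\qquad V=R_\beta ,
\]
and note that $\tau[a,b]=\tau'(S/2)$.

The first lemma is a standard application of total positivity \cite{ks}.

\begin{lemma}\label{det}
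For integers $0=k_1<\dots<k_r$ and any $t_1,\dots,t_r\ge0$,
\[
\det\big(\pi_{k_j}[t_1,\dots,t_i]\big)_{i,j=1}^r>0.
\]
\end{lemma}

\begin{proof}
Let $g=\sum_jc_j\pi_{k_j}\ne0$. For $t>0$, Euler's integral gives
\[
g(t)=\frac t{\Gamma(t+1)}\int_0^\infty x^{t-1}e^{-x}\sum_jc_jx^{2k_j}\,dx .
\]
The number of zeros of the integral, with multiplicity, is at most the number of sign changes of the integrand. This is Laguerre's rule: multiplying by $x_0^{-t}$ and differentiating in $t$ removes a sign change at $x_0$, and Rolle's theorem applies. By Descartes' rule there are at most $r-1$ sign changes. If $c_1\ne0$, then $g(0)\ne0$. If $c_1=0$, the formula holds for $t>-1$ and there are at most $r-2$ sign changes. In both cases $g$ has at most $r-1$ zeros in $[0,\infty)$.

The determinant therefore never vanishes, and has constant sign. When all $t_i=t$, it is a positive multiple of the Wronskian. This is a polynomial in $t$ with leading coefficient $\prod_{i<j}(2k_j-2k_i)>0$.
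\end{proof}

In particular, for $g=\pi_k$ with $k\ge2$,
\begin{equation}\label{partial}
\frac{\partial R_g}{\partial a}=\frac{\tau[a,b]\,g[a,a,b]-g[a,b]\,\tau[a,a,b]}{\tau[a,b]^2}>0,
\qquad\frac{\partial R_g}{\partial b}>0.
\end{equation}
By summation the same holds for $g=\beta$ on $[0,2)^2$.

Part (iii) of the next lemma decides an inequality by its two limiting cases. Criteria of this form are known for Stolarsky means \cite{ls,pales}.

\begin{lemma}\label{order}
(i) If $a\le a'$ and $b\le b'$, or if $S=S'$ and $\ell\le\ell'$, then $z\preceq z'$.

\noindent(ii) If $z\preceq z'$, then $U(z)\le U(z')$. If in addition $b>2$, then $b\le b'$.

\noindent(iii) If $b,b'<2$, then $z\preceq z'$ if and only if $U(z)\le U(z')$ and $V(z)\le V(z')$.
\end{lemma}

\begin{proof}
Put $\omega_k=R_{\pi_k}(z')-R_{\pi_k}(z)$. Then $\omega_0=\omega_1=0$ and
\begin{equation}\label{omega}
e_{z'}(w)-e_z(w)=\sum_{k\ge2}\frac{\omega_k}{(2k+2)!}\,w^{2k+2}.
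\end{equation}

(i) All $\omega_k$ are nonnegative. In the first case this follows from (\ref{partial}). In the second it holds because $\pi_k[a,b]$ is the average of the convex function $\pi_k'$ over $[a,b]$.

(ii) For the first claim let $w\to0$. For the second let $w\to1$: then $\phi(b,w)$ has exact order $(1-w)^{2-b}$, while $\phi(t,w)$ has smaller order for $t<b$.

(iii) Necessity follows from the same two limits. For sufficiency, the recurrence for divided differences gives
\begin{equation}\label{newton}
g[a',b']=g[a,b]+(S'-S)\,g[a,b,a']+(b'-a)(b'-b)\,g[a,b,a',b'].
\end{equation}
So the five functionals $g[a]$, $g[a,b]$, $g[a,b,a']$, $g[a,b,a',b']$ and $R_g(z')-R_g(z)$ are linearly dependent. Apply them to $\pi_0,\pi_1,\pi_2,\pi_j,\pi_k$, where $2<j<k$, and expand the vanishing determinant along its last row. By Lemma \ref{det}, $\omega_j$ is a combination of $\omega_2$ and $\omega_k$ with positive coefficients.

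Since $\omega_2\ge0$, it follows that $\omega_j<0$ forces $\omega_k<0$ for all $k>j$. If no coefficient is negative, we are done. Otherwise let $\omega_j$ be the first negative one. Then (\ref{omega}) is at least $w^{2j+2}\big(V(z')-V(z)\big)\ge0$.
\end{proof}

We now express $U$ and $V$ through Cauchy means; see \cite{los} for the comparison of such means. Let $g=\pi_2$ or $g=\beta$, and put $\Lambda_g=\tau'g''-g'$. This is the Wronskian of $1,\tau,g$, so it is positive on $[0,2)$ by Lemma \ref{det}. Thus $g'/\tau'$ has the positive derivative $\Lambda_g/\tau'^2$, and $R_g(z)=(g'/\tau')(\mu)$ for a unique $\mu\in(a,b)$. Denote $2\mu$ by $u(z)$ for $g=\pi_2$ and by $v(z)$ for $g=\beta$. Lemma \ref{order}(iii) holds equally with $u,v$ in place of $U,V$.

From $g[a,b]=g'(S/2)+\frac1{24}g'''(S/2)\ell^2+O(\ell^4)$ we obtain
\begin{equation}\label{uv}
u=S+\gamma_0(S/2)\,\ell^2+O(\ell^4),\qquad v=S+\gamma(S/2)\,\ell^2+O(\ell^4),
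\end{equation}
uniformly for orders in a compact subinterval of $[0,2)$, where
\[
\gamma_0=\frac{\tau'\pi_2'''}{12\Lambda_{\pi_2}},\qquad\gamma=\frac{\tau'\beta'''}{12\Lambda_\beta}.
\]
The Wronskian of $1,\tau,\pi_2,\beta$ equals $\beta'''\Lambda_{\pi_2}-\pi_2'''\Lambda_\beta$, and it is positive by Lemma \ref{det}. Also $\gamma_0$ is positive and continuous on $[0,2]$. Hence
\begin{equation}\label{gamma}
0<c\le\gamma_0<\gamma\qquad\text{on }[0,2).
\end{equation}

The last lemma is the main tool for the upper bounds. Put
\[
d(z,z')=|S-S'|+|\ell^2-\ell'^2|.
\]

\begin{lemma}\label{budget}
If a nested sequence has loss at most $e^\theta$ and all its orders lie in an interval of length $\rho$, then
\[
\sum_id(z_i,z_{i+1})\le C(\rho+\theta).
\]
\end{lemma}

\begin{proof}
We use only smoothness in $t$, the inequality $\tau'>0$, and the following property.

\medskip\noindent
(H) \textit{For $P\ne Q$, the derivative $\partial_tW_t(P\|Q)$ is positive on $[0,3]$. For all $a,b,a',b'\in[0,3]$, the divided differences $W[a,b]$, $W[a,b,a']$, $W[a,b,a',b']$ are linearly independent functions of $(P,Q)$.}

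\medskip
The first statement follows from (\ref{phi}). The second follows from the coefficients of $w^4,w^6,w^8$ in (\ref{phi}) and Lemma \ref{det}.

By compactness of $[0,3]^4$, there are finitely many pairs $P_j\ne Q_j$ such that $X(t)=(W_t(P_j\|Q_j))_j$ satisfies
\[
\big\|x_1X[a,b]+x_2X[a,b,a']+x_3X[a,b,a',b']\big\|\ge c\,(|x_1|+|x_2|+|x_3|)
\]
for all nodes and all real $x_1,x_2,x_3$. Put $Y(z)=X[a,b]/\tau[a,b]$. By (\ref{newton}),
\[
\|Y(z')-Y(z)\|\ge c\,\big(|S'-S|+|(b'-a)(b'-b)|\big).
\]
The number $4(b'-a)(b'-b)=(S'-S+\ell')^2-\ell^2$ differs from $\ell'^2-\ell^2$ by at most $12|S'-S|$. Hence $\|Y(z')-Y(z)\|\ge c\,d(z,z')$.

The coordinates $Y_j$ are smooth and positive on $[0,3]^2$. So the functions $y_j=\ln Y_j$ are Lipschitz, and $d(z,z')\le C\sum_j|y_j(z')-y_j(z)|$. Along the sequence, both $y_j(z_i)+\ln\lambda_i$ and $\ln\lambda_i$ are nondecreasing. The total variation of $y_j(z_i)$ is therefore at most $y_j(z_L)-y_j(z_1)+2\theta\le C\rho+2\theta$.
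\end{proof}

The lemma also applies to every subsequence. Suppose that the gaps of $A$ are at least $\delta$ and $z\ne z'$. Then $|S-S'|+|\ell-\ell'|=2\max\{|a-a'|,|b-b'|\}\ge2\delta$. Since $\ell+\ell'\le6$, this gives
\begin{equation}\label{sep}
d(z,z')\ge\tfrac13\,\delta\,(\ell+\ell').
\end{equation}

\section{Nested Inequalities for Equally Spaced Orders}

\begin{theorem}\label{main}
Let $A_N=\{3i/(N-1):0\le i<N\}$.

\noindent(a) As $N\to\infty$, we have $L(A_N)=(\kappa+o(1))N^{3/2}$, where
\[
\kappa=\frac23\int_0^2\sqrt{\frac{(2t+1)\beta''(t)-2\beta'(t)}{(2t+1)\beta'''(t)}}\;dt\in(0,\infty).
\]
(b) Uniformly in $N\ge2$ and $\theta\ge0$,
\[
L_\theta(A_N)\asymp\min\big\{N^2,\ N^{3/2}\sqrt{1+\theta}\big\}.
\]
\end{theorem}

\begin{proof}
Put $\delta=3/(N-1)$. The pairs with $S=j\delta$ form \textit{column} $j$. Within a column, $\ell$ advances in steps of $2\delta$. Write $g_j=\gamma(j\delta/2)$. We have $\kappa=3^{-3/2}\int_0^2\gamma^{-1/2}dt$, which is positive and finite by (\ref{gamma}). For fixed $0\le t'<t''<2$, Riemann sums give
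\begin{equation}\label{riemann}
\sum_{t'\le j\delta/2\le t''}\frac1{2\sqrt{\delta g_j}}=(1+o(1))\Big(\frac N3\Big)^{3/2}\int_{t'}^{t''}\frac{dt}{\sqrt{\gamma(t)}}.
\end{equation}

\begin{enumerate}
\item \textbf{For the lower bound in (a):} Fix $0<\varepsilon<1$. In each column with $\varepsilon\le j\delta/2\le2-\varepsilon$, take the pairs with $g_j\ell^2\le(1-\varepsilon)\delta$. For large $N$ their number is $\sqrt{1-\varepsilon}/(2\sqrt{\delta g_j})+O(1)$. By (\ref{uv}) and (\ref{gamma}), their values of $u$ and $v$ lie in $[j\delta,(j+1)\delta)$.

List them by increasing $j$, and by increasing $\ell$ within a column. Lemma \ref{order}(i) applies within a column, and Lemma \ref{order}(iii) applies between columns. So this is a sharp nested sequence. Use (\ref{riemann}) and let $\varepsilon\to0$.

\item \textbf{For the upper bound in (a):} Fix $0<\varepsilon<1$ and a sharp nested sequence, with $N$ large. Each term belongs to at least one of the following four subsequences.

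\textit{Terms with $\ell>\sqrt{\delta/\varepsilon}$.} By (\ref{sep}) and Lemma \ref{budget}, there are at most $C\sqrt\varepsilon\,N^{3/2}$.

\textit{Terms with $\ell\le\sqrt{\delta/\varepsilon}$ and $|S/2-2|\le\varepsilon$.} There are at most $C\varepsilon N$ such columns, each with at most $C\sqrt{N/\varepsilon}$ such pairs. This again gives $C\sqrt\varepsilon\,N^{3/2}$.

\textit{Terms with $b>2$.} By Lemma \ref{order}(ii), both $b$ and $U$ are nondecreasing. The partial derivatives of $U$ lie between positive constants on $[0,3]^2$. Hence consecutive terms satisfy $a-a'\le C_1(b'-b)$ for a constant $C_1$. It follows that $a+(C_1+1)b$ increases by at least $\delta$ at each step. So there are $O(N)$ such terms.

\textit{Terms with $\ell\le\sqrt{\delta/\varepsilon}$ and $S/2<2-\varepsilon$.} Here the implied constants may depend on $\varepsilon$. Split this subsequence into maximal runs of consecutive terms in one column. A change of column has $d\ge\delta$, so by Lemma \ref{budget} there are $O(N)$ runs.

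The quantity $y=v/\delta$ is nondecreasing. In column $j$, (\ref{uv}) gives $0\le y-j=O(1)$ and $y-j=g_j\ell^2/\delta+O(\delta)$. Therefore
\[
\frac\ell{2\delta}=\frac{\sqrt{y-j}}{2\sqrt{\delta g_j}}+O(1).
\]
Suppose that $y$ goes from $y'$ to $y''$ during a run in column $j$. The number of terms in the run is at most $O(1)$ plus
\[
\int_{y'}^{y''}\frac{dy}{4\sqrt{\delta g_j\,(y-j)}}
\le(1+o(1))\int_{y'}^{y''}\frac{dy}{4\sqrt{\delta g_{\lfloor y\rfloor}\,(y-\lfloor y\rfloor)}}.
\]
The inequality holds uniformly because $j\le\lfloor y\rfloor\le j+O(1)$. The last integrand does not depend on the run, and its integral over $[i,i+1]$ is $1/(2\sqrt{\delta g_i})$. The intervals $[y',y'']$ of different runs have disjoint interiors. By (\ref{riemann}), this subsequence has at most $(\kappa+o(1))N^{3/2}$ terms.

Adding the four bounds gives $\limsup N^{-3/2}L(A_N)\le\kappa+C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$.

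\item \textbf{For the upper bound in (b):} The bound $N^2$ is trivial. For an integer $m\ge1$, at most $Nm$ pairs have $\ell\le m\delta$. By (\ref{sep}) and Lemma \ref{budget}, the other terms number at most $1+C(1+\theta)/(m\delta^2)$. Take $m=\lceil\sqrt{(1+\theta)N}\,\rceil$.

\item \textbf{For the lower bound in (b):} By (a), we may assume that $\theta\ge1$ and $N$ is large. For $0\le t\le1$, (\ref{phi}) gives
\[
\partial_t\phi\ge w^4/24,\qquad0\le\partial_t^3\phi\le\beta'''(1)\,w^4.
\]
Put $\bar e_t(w)=\partial_t\phi(t,w)/\tau'(t)$, which is nondecreasing in $t$ by (\ref{partial}). By Taylor's formula there is a constant $C_2$ such that, for orders in $[0,1]$ and all $w$,
\[
\bar e_{S/2}\le e_z\le\exp(C_2\ell^2)\,\bar e_{S/2}.
\]
Let $\rho=\min\{1,\sqrt{\theta/(C_2N)}\}$. List all pairs with orders in $[0,1]$ and $\ell\le\rho$ as in part 1. Keep $\lambda_i$ constant within a column, and multiply it by $\exp(C_2\rho^2)$ at each change of column. This gives a nested sequence with at least $cN^2\rho$ terms. There are fewer than $N$ columns, so its loss is at most $e^\theta$.\qedhere
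\end{enumerate}
\end{proof}

\subsection{Remarks}
\begin{enumerate}
\item Numerical integration gives $\kappa\approx0.57$. This value is not used in the proofs.

\item If $6$ divides $N-1$, the set $A_N$ supplies five members of (\ref{chain}). Adjoining the other six creates only $6N+15$ further differences. So part (a) is unchanged when all eleven measures are included.

\item By part (b), for fixed $\varepsilon>0$ and large $N$, a nested sequence with $\varepsilon N^2$ terms has loss at least $e^{c\varepsilon^2N}$. Any bounded relaxation of the constants leaves the exponent $3/2$ unchanged.
\end{enumerate}

\section{Other Choices of Orders}

Let $L^*(N,\delta)$ be the maximum of $L(A)$ over sets $A\subset[0,3]$ with at most $N$ points and gaps at least $\delta$.

\begin{theorem}\label{best}
Let $N\ge2$.

\noindent(a) Every set of $N$ orders satisfies $2N-3\le L(A)\le\binom N2$. Both values are attained.

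\noindent(b) Uniformly in $N$ and $0<\delta\le3/(N-1)$,
\[
L^*(N,\delta)\asymp\min\Big\{N^2,\ N\sqrt{\frac1\delta\ln\frac{20}{N\delta}}\Big\}.
\]
\end{theorem}

\begin{proof}
In (b) write $G=\ln(20/(N\delta))$. Since $N\delta\le6$, we have $G>1$.
\begin{enumerate}
\item \textbf{For (a):} Let $t_1<\dots<t_N$ be the orders. By Lemma \ref{order}(i),
\[
(t_1,t_2)\preceq\dots\preceq(t_1,t_N)\preceq(t_2,t_N)\preceq\dots\preceq(t_{N-1},t_N),
\]
which has $2N-3$ terms.

Now take $t_i=1+i\varepsilon-2\alpha i^2\varepsilon^2$ with $\varepsilon>0$ small. For the pair $(t_i,t_{i'})$ put $j=i+i'$ and $k=i'-i$. By (\ref{uv}),
\[
u=2+j\varepsilon-\alpha j^2\varepsilon^2+(\gamma_0(1)-\alpha)k^2\varepsilon^2+O(\varepsilon^3),
\]
and the same holds for $v$ with $\gamma(1)$ in place of $\gamma_0(1)$. If $\alpha=0$, both increase in the lexicographic order of $(j,k)$, so all pairs are nested. By (\ref{gamma}) we may instead choose $\gamma_0(1)<\alpha<\gamma(1)$. Then, for fixed $j$, $u$ decreases and $v$ increases strictly with $k$. A sharp sequence then has at most one pair for each $j\in\{3,\dots,2N-1\}$.

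\item \textbf{For the upper bound in (b):} Fix a sharp sequence and an integer $m\ge1$. At most $Nm$ terms have $|A\cap[a,b]|\le m$. To every other term assign the power of two $\rho$ with $\rho/2<\ell\le\rho$, and the interval $[i\rho,(i+2)\rho]\supset[a,b]$ with $i=\lfloor a/\rho\rfloor$. Note that $m\delta\le\rho\le4$.

By (\ref{sep}), the terms assigned to one interval have mutual distances $d\ge\delta\rho/3$. By Lemma \ref{budget}, their number is at most $C/\delta$.

Each interval used contains more than $m$ points of $A$. For a given $\rho$, each point lies in at most three intervals. So at most $\min\{3N/m,7/\rho\}$ intervals are used for this $\rho$. There are at most $CG$ values $\rho\le m/N$. The values $\rho>m/N$ contribute a geometric series with sum at most $14N/m$. Hence
\[
L(A)\le Nm+\frac{CNG}{m\delta}.
\]
Take $m=\lceil\sqrt{G/\delta}\,\rceil$.

\item \textbf{For the lower bound in (b), main case:} On $[0,1]^2$, the functions $U$ and $V$ are smooth and symmetric, with positive partial derivatives. So there is $B\ge1$ such that, for each of them, the ratio of the two partial derivatives in either order is at most $1+B\ell$. Differentiating along a segment and using Lemma \ref{order}(iii) gives the following rule.

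\textit{Let $z,z'$ have orders in $[0,1]$, with $\ell,\ell'\le\rho$, and let $x\ge0$. If $z'$ is obtained from $z$ by lowering one order by at most $x$ and raising the other by at least $(1+B\rho)x$, then $z\preceq z'$.}

Assume that $N\delta\le1/(36B)$ and $m=\lceil\sqrt{G/\delta}\,\rceil\le N/3$. Put
\[
r=\Big\lfloor\frac1{36BN\delta}\Big\rfloor,\qquad\rho_j=12jm\delta,\qquad k_j=\Big\lfloor\frac1{3B\rho_j}\Big\rfloor\qquad(1\le j\le r).
\]
Then $3B\rho_j\le1$, so $k_j\ge1$. Also $1+\ln r\le G\le C\ln(r+1)$. Estimating the harmonic sum gives
\[
cm\le\sum_{j=1}^rk_j\le\frac G{m\delta}\le m.
\]
Consider the block of orders
\begin{align*}
x_i&=i\delta&&(0\le i<2m),\\
y_{j,l}&=6jm\delta+l(1+B\rho_j)\delta&&(1\le j\le r,\ 0\le l<k_j).
\end{align*}
We have $y_{j,l}\le(6j+2)m\delta\le\rho_j$. The block has at most $3m$ points, has gaps at least $\delta$, and lies in $[0,8rm\delta]$. List the distinct pairs
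\[
(x_{i-l},\,y_{j,l}),\qquad1\le j\le r,\quad m\le i<2m,\quad0\le l<k_j,
\]
in the lexicographic order of $(j,i,l)$. Every step obeys the rule:
\begin{itemize}
\item When $l$ advances, the first order falls by $\delta$ and the second rises by $(1+B\rho_j)\delta$.
\item When $i$ advances, the first order rises by $k_j\delta$ and the second falls by $(k_j-1)(1+B\rho_j)\delta$. This suffices, since $(1+B\rho_j)^2\le1+3B\rho_j\le1+1/k_j$.
\item When $j$ advances, the first order falls by at most $2m\delta$ and the second rises by at least $4m\delta$. Here $1+B\rho_{j+1}\le2$.
\end{itemize}
The block thus carries a sharp sequence of length $m\sum_jk_j\ge cm^2$. So does each of its translates inside $[0,1]$.

Take $\lfloor N/(3m)\rfloor$ translates by $0,9rm\delta,18rm\delta,\dots$. They lie in $[0,3rN\delta]\subset[0,1]$. Their union has at most $N$ points and gaps at least $\delta$. By Lemma \ref{order}(i) their sequences can be joined. This gives $L^*(N,\delta)\ge cNm$.

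\item \textbf{For the lower bound in (b), remaining cases:} We may assume that $N$ is large. If $N\delta>1/(36B)$, the claimed order is at most $CN^{3/2}$, and the set $A_N$ suffices by Theorem \ref{main}.

Otherwise $N\delta\le1/(36B)$ and $\sqrt{G/\delta}>\lfloor N/3\rfloor$. The quantity $\sqrt{G/\delta}$ is continuous in $\delta$, and is $O(\sqrt N)$ at $\delta=1/(36BN)$. So it equals $\lfloor N/3\rfloor$ at some $\delta'\in[\delta,1/(36BN)]$. Part 3 gives $L^*(N,\delta)\ge L^*(N,\delta')\ge cN^2$.\qedhere
\end{enumerate}
\end{proof}

In particular, a sharp sequence containing a fixed fraction of the pyramid forces two orders to lie within $O(N^{-2}\ln N)$ of each other. This scale is best possible, including the logarithm.

\begin{theorem}\label{random}
If $A$ consists of $N\ge2$ independent uniform points of $[0,3]$, then $\mathbb E\,L(A)\asymp N^{4/3}$.
\end{theorem}

The exponent agrees with a result of Dubach \cite[Theorem 2.3]{dubach}. For $m$ independent points of the unit square with density of order $|x-y|^{-1/2}$, he finds longest increasing subsequences of mean length $m^{2/3}$, up to logarithmic factors. Here the $\binom N2$ points $(u,v)$ are dependent, and the estimate has no logarithmic factor.

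\begin{proof}
We may assume that $N$ is large.
\begin{enumerate}
\item \textbf{For the lower bound:} Consider the pairs with orders in $[0,1]$ and $\ell\le\rho<1$. Their expected number is at least $cN^2\rho$. By (\ref{uv}) and Lemma \ref{order}(iii), there is a constant $C_3$ such that two of them satisfy $z\preceq z'$ whenever $S'-S>C_3\rho^2$.

Say that two such pairs conflict if $|S-S'|\le C_3\rho^2$. The expected number of conflicts is at most $C(N^4\rho^4+N^3\rho^3)$, where the second term counts pairs sharing an order. Deleting one pair from each conflict leaves a sharp sequence. Take $\rho=\varepsilon N^{-2/3}$ with a small fixed $\varepsilon$. The expected length is at least $(c\varepsilon-C\varepsilon^4)N^{4/3}-CN$.

\item \textbf{For the upper bound:} Put $\eta=N^{-4/3}$. Call a pair $z$ \textit{crowded} if two other pairs lie within $d$-distance $\eta$ of it. By Lemma \ref{budget}, all but $C/\eta$ terms of a sharp sequence are crowded. The expected number of pairs with $\ell\le3\sqrt\eta$ is at most $CN^2\sqrt\eta=CN^{4/3}$.

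Condition on two sample points forming a pair $z$ with $\ell>3\sqrt\eta$. If $d(z,z')\le\eta$, then
\begin{equation}\label{box}
|S'-S|\le\eta,\qquad|\ell'-\ell|\le\eta/\ell.
\end{equation}
Thus $|a'-a|$ and $|b'-b|$ are at most $2\eta/\ell<\ell/2$. Consequently $z$ and two such pairs, viewed as edges on the sample points, cannot form a triangle. They form a forest, so the two further pairs can be added in an order in which each brings at least one new point.

By (\ref{box}), the number of choices times the conditional probability is at most $CN\eta$ for a pair bringing one new point. It is at most $CN^2\eta^2/\ell$ for a pair bringing two. Hence $z$ is crowded with conditional probability at most $C(N\eta+N^2\eta^2/\ell)^2$. The expected number of crowded pairs with $\ell>3\sqrt\eta$ is at most
\[
CN^2\int_{3\sqrt\eta}^3\Big(N\eta+\frac{N^2\eta^2}\ell\Big)^2d\ell\le C\big(N^4\eta^2+N^6\eta^{7/2}\big)\le CN^{4/3}.\qedhere
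\]
\end{enumerate}
\end{proof}

\section{Other Families of Measures}

Now let $W_t$, $0\le t\le3$, be any family such that $t\mapsto W_t(P\|Q)$ is real-analytic on $[0,3]$ for each $(P,Q)$. Let $\tau$ be any nonconstant real-analytic function on $[0,3]$. Define $E_z$ by the first formula in (\ref{E}), omitting the $O(N)$ pairs with $\tau(a)=\tau(b)$. Let $L(A)$ be the greatest length of a sequence $E_{z_1}\le\dots\le E_{z_L}$ with distinct pairs. The sharp normalization is the case in which $\tau(t)$ is a positive multiple of the coefficient of $w^4$ in $W_t(P_w\|Q_w)$.

\begin{theorem}
(a) If $\tau'>0$ and (H) holds, then $L(A_N)=O(N^{3/2})$, and the upper bounds in Theorems \ref{best}(b) and \ref{random} remain true. The constants depend on the family and on $\tau$.

\noindent(b) If the family contains $\frac14\Delta$, $I$, $h$ and $\frac1{16}\Psi$, then $L(A_N)=o(N^2)$. In particular, this holds for every analytic family passing through all the measures in (\ref{chain}).
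\end{theorem}

\begin{proof}
\begin{enumerate}
\item \textbf{For (a):} The proof of Lemma \ref{budget} applies with $\theta=0$. The upper bounds in Theorems \ref{main}(b), \ref{best}(b) and \ref{random} use no other property of the measures.

\item \textbf{For (b):} The differences $I-\frac14\Delta$, $h-\frac14\Delta$ and $\frac1{16}\Psi-\frac14\Delta$ are linearly independent. Indeed, only the third is unbounded. On $(P_w,Q_w)$, the ratio of the first two tends to $\frac23$ as $w\to0$ and to $2\ln2-1$ as $w\to1$.

We can therefore choose three pairs $(P_j,Q_j)$ such that the analytic curve $X(t)=(W_t(P_j\|Q_j))_{j=1}^3$ lies in no plane. Then $\det(X',X'',X''')\not\equiv0$. Hence the analytic function
\[
(b-a)\,\tau[a,b]\,\det\big(X[a,b],X[a,a,b],X[a,a,b,b]\big)
\]
is not identically zero. Its zero set $Z\subset[0,3]^2$ is compact and has area zero.

Put $Y=X[a,b]/\tau[a,b]$. Modulo multiples of $X[a,b]$, the vectors $\partial_aY$ and $\partial_bY-\partial_aY$ equal
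\[
\frac{X[a,a,b]}{\tau[a,b]}\qquad\text{and}\qquad\frac{(b-a)X[a,a,b,b]}{\tau[a,b]}.
\]
So $Y$ is an immersion outside $Z$.

Given $\varepsilon>0$, choose an open neighbourhood of $Z$ that contains at most $\varepsilon N^2$ points of $A_N\times A_N$ for all large $N$. Cover the rest of the square by finitely many neighbourhoods on which $Y$ is bi-Lipschitz. Along the terms of a sequence lying in one of these, the coordinates of $Y$ are bounded and nondecreasing. Their sum rises by at least $c/N$ at each step, so there are $O(N)$ such terms. Hence $L(A_N)\le\varepsilon N^2+C_\varepsilon N$.\qedhere
\end{enumerate}
\end{proof}

Part (a) covers the other family studied in \cite{types,seven},
\[
\zeta_s(P\|Q)=\frac1{s(s-1)}\Big[\sum_i\big(p_i^sq_i^{1-s}+p_i^{1-s}q_i^s\big)-2\Big],\qquad\tfrac12\le s\le2,
\]
when it is parametrized by $t=\frac43(s-\frac12)^2$. The measures $\frac18\zeta_s$ include $h$, $\frac18J$ and $\frac1{16}\Psi$. With $x_i=\ln(p_i/q_i)$,
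\[
\tfrac18\zeta_s=\sum_i\sqrt{p_iq_i}\;\frac{\cosh(x_i\sqrt{3t}/2)-\cosh(x_i/2)}{3t-1}.
\]
In the quotient, the coefficient of $x_i^{2k+2}$ is a polynomial in $t$ of degree $k$ with positive coefficients. So the derivative in $t$ is positive for $P\ne Q$. On $(P_w,Q_w)$, the divided differences of orders $1,2,3$ vanish at $w=0$ to exact orders $4,6,8$. Thus (H) holds, and the sharp normalization has $\tau$ affine and increasing.

\begin{thebibliography}{99}
\bibitem{dubach} V. Dubach, Locally uniform random permutations with large increasing subsequences, arXiv:2301.07658.
\bibitem{ks} S. Karlin and W. J. Studden, \textit{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, New York, 1966.
\bibitem{ls} E. B. Leach and M. C. Sholander, Extended mean values II, \textit{J. Math. Anal. Appl.} \textbf{92} (1983), 207--223.
\bibitem{los} L. Losonczi, On the comparison of Cauchy mean values, \textit{J. Inequal. Appl.} \textbf{7} (2002), 11--24.
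\bibitem{pales} Zs. P\'ales, Inequalities for differences of powers, \textit{J. Math. Anal. Appl.} \textbf{131} (1988), 271--281.
\bibitem{types} I. J. Taneja, Generalized symmetric divergence measures and inequalities, arXiv:math/0501301.
\bibitem{six} I. J. Taneja, Inequalities among symmetric divergence measures and their refinement, arXiv:math/0501303.
\bibitem{seven} I. J. Taneja, A sequence of inequalities among difference of symmetric divergence measures, arXiv:1104.5700.
\bibitem{nested} I. J. Taneja, Nested inequalities among divergence measures, \textit{Appl. Math. Inf. Sci.} \textbf{7}(1) (2013); arXiv:1111.6372.
\bibitem{topsoe} F. Tops\o e, Some inequalities for information divergence and related measures of discrimination, \textit{IEEE Trans. Inform. Theory} \textbf{46} (2000), 1602--1609.
\end{thebibliography}
\end{document}
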